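\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Grad}{Grad}
\DeclareMathOperator{\Dive}{Div}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\spt}{spt}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ao}{\mathring{A}}
\newcommand{\BD}{\mathrm{BD}}
\newcommand{\eps}{\varepsilon}

\title{On the Uniform Approximation of Passive Boundary Laws by Memoryless
Boundary Conditions.}
\author{Claude}
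\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.} We study acoustic and elastic waves with bounded,
measurable, uniformly positive coefficients on an arbitrary bounded open set in
$\R^n$, $n\geq2$. We prove that every linear, time-invariant, passive boundary
law with memory is a limit of energy-conserving boundary conditions without
memory. The convergence holds in operator norm, uniformly for all times, when
data and solutions are restricted to the velocity on the whole set and the
stress on a prescribed compact subset. This applies in particular to the
transparent boundary law. For a homogeneous medium on a set satisfying a
Poincar\'e-type estimate, a single dissipative boundary condition reproduces
the outgoing velocity field up to a prescribed error at all non-zero
frequencies. The boundary conditions are allowed to be non-local in space. For
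homogeneous media we also show that collocated velocity feedbacks cannot
approximate the transparent law.
\end{abstract}

{\footnotesize
\noindent\textbf{Keywords and phrases:} boundary data spaces, memory,
transparent boundary conditions, generalized resolvents, evolutionary equations

\noindent\textbf{Mathematics subject classification 2020:} 47B25, 47A20, 35L50,
93C20, 93D15\par}

\tableofcontents

\section{Introduction}

Small vibrations of a body $\Omega\subseteq\R^n$ are described by a system
\[
\partial_0x=Ax+f,\qquad x=\begin{pmatrix}v\\T\end{pmatrix},\qquad
A=\begin{pmatrix}0&D\\G&0\end{pmatrix},
\]
for the velocity $v$ and the stress $T$. Here $\partial_0$ is the time
derivative, and $G$ and $D$ are a gradient and a divergence, weighted with the
material coefficients. The boundary data spaces used by Picard, Trostorff and
Waurick in \cite{PTW} assign boundary values to $x$ without any regularity of
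$\partial\Omega$. These values split into an incoming part $\gamma_+x$ and an
outgoing part $\gamma_-x$. A boundary which does not supply energy is then
modelled by one of the two equations
\[
\gamma_+x=Q\gamma_-x\qquad\text{or}\qquad\gamma_+x=\Theta(\partial_0)\gamma_-x.
\]
In the first one, $Q$ is a fixed contraction. The condition involves only the
present boundary values, and it defines a semigroup $e^{tA_Q}$, which conserves
energy if $Q$ is unitary. In the second one, $\Theta$ is an analytic,
contraction-valued function on the right half-plane. This law depends on the
past, and its propagator $S_\Theta(t)$ need not be a semigroup. It describes a
body in contact with a passive environment. The basic example is the
\emph{transparent} law, under which waves leave $\Omega$ as they would in
$\R^n$.

The framework of \cite{PTW} admits memory as well as arbitrary non-local
operators on the boundary data spaces. We ask whether the second ingredient can
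replace the first. Our main result, Theorem \ref{thm:main}, says that it can, to
any accuracy. Let $\Omega\subseteq\R^n$, $n\geq2$, be bounded and open, let the
coefficients be bounded, measurable and uniformly positive, and let
$\Omega_0\subseteq\Omega$ be compact. Put $\Pi(v,T)\coloneqq(v,1_{\Omega_0}T)$.
Then for every $\Theta$ and every $\eps>0$ there is a \emph{unitary} $Q$ with
\begin{equation}\label{eq:intro}
\sup_{t\geq0}\big\|\Pi\big(e^{tA_Q}-S_\Theta(t)\big)\Pi\big\|\leq\eps .
\end{equation}
The norm is the operator norm of the energy space, so the estimate covers all
frequencies and all angles of incidence. The energy which ought to leave the
body is kept as strain energy near the boundary. The statement is false for
$n=1$, for $\eps=0$ and for $\Pi=1$.

For the transparent law this is a question about absorbing boundary conditions,
see the survey \cite{Hagstrom}. The local conditions of Engquist and Majda
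\cite{EM} reflect part of the waves. Indeed, Galkowski, Lafontaine and Spence
\cite{GLS} proved, under geometric assumptions, that local conditions of Pad\'e
type on a fixed boundary produce errors of order one at high frequency.
Accurate methods instead use the past of the solution, auxiliary unknowns on the
boundary \cite{GK,AGH}, or an additional layer of material \cite{Berenger}. To
our knowledge, uniform accuracy without any of these devices has not been
obtained before. Our result is an existence theorem. The operator $Q$ depends on
$\eps$, is not required to be local, and comes from an infinite recursion. We do
not propose a numerical method.

In operator theory, laws with memory correspond to extensions of a symmetric
operator in a larger space \cite{Straus}, and memoryless conditions to
extensions in the given space \cite{Trostorff,PT}. For infinite deficiency
indices the latter are known to be flexible enough to produce prescribed spectra
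inside a gap \cite{ABN}, see also \cite{BK}. Estimate \eqref{eq:intro} concerns
the solutions themselves. That limits of simple media can exhibit memory or
non-locality is familiar from homogenization \cite{Tartar,CS}, where weaker
notions of convergence are used. The idea of absorbing an additional Hilbert
space into a weakly null sequence is that of the Weyl--von Neumann--Voiculescu
theorem \cite{Voiculescu}. In our situation an unbounded operator has to be
intertwined exactly, and the main work lies in removing the errors.

Section \ref{sec:prelim} collects the required facts on boundary conditions and
boundary laws. In Section \ref{sec:abstract} we prove the abstract form of
\eqref{eq:intro}. Section \ref{sec:absorbing} gives a dissipative variant for
stabilizable systems and laws with local decay. In Section \ref{sec:elasticity}
we turn to elasticity. After \eqref{eq:intro} we show that one boundary
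condition serves for all visco-elastic inclusions in a fixed compact set which
obey a common positivity bound. For homogeneous media and the transparent law we
then treat real frequencies, assuming a Poincar\'e-type estimate, and we show
that collocated feedbacks of the kind used in \cite[Section 5]{PTW} do not
suffice.

\section{Preliminaries}\label{sec:prelim}

All Hilbert spaces are complex and separable, and inner products are linear in
the second argument. We write $k\otimes e$ for the operator
$h\mapsto\langle e|h\rangle k$. Skew-symmetric operators are understood to be
densely defined and closed.

Throughout, $\Ao$ is a skew-symmetric operator in a Hilbert space $H$ and
$A\coloneqq-\Ao^*\supseteq\Ao$. With $N_\pm\coloneqq\ker(1\mp A)$ we have von
Neumann's decomposition $\dom A=\dom\Ao\oplus N_+\oplus N_-$, which is
orthogonal for the graph inner product. The projections $\gamma_\pm$ onto
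$N_\pm$ satisfy
\[
\Re\langle Ax|x\rangle=|\gamma_+x|^2-|\gamma_-x|^2\qquad(x\in\dom A).
\]

\begin{defn}
For a linear contraction $Q\colon N_-\to N_+$ let $A_Q$ be the restriction of
$A$ to $\{x\in\dom A\,|\,\gamma_+x=Q\gamma_-x\}$. We call $Q$ a \emph{memoryless
boundary condition}. A \emph{passive boundary law} is an analytic function
$\Theta$ on $\{\Re z>0\}$ whose values are such contractions. We put
$R_\Theta(z)\coloneqq(z-A_{\Theta(z)})^{-1}$.
\end{defn}

The operators $A_Q$ are precisely the generators of contraction semigroups which
lie between $\Ao$ and $A$, see e.g.\ \cite[Theorem 3.1, Proposition 3.3]{PT}. By
von Neumann's theorem, $A_Q$ is skew-selfadjoint if and only if $Q$ is unitary.

\begin{example}
Let $\mathring G,\mathring D$ be densely defined, closed and formally
skew-adjoint, and let $G\coloneqq-\mathring D^*$, $D\coloneqq-\mathring G^*$ and
$\Ao\coloneqq\left(\begin{smallmatrix}0&\mathring D\\\mathring G&0
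\end{smallmatrix}\right)$. The boundary data spaces of \cite{PTW} are
$\BD(G)=\ker(1-DG)$ and $\BD(D)=\ker(1-GD)$, and
$N_\pm=\{(u,\pm Gu)\,|\,u\in\BD(G)\}$. If $v_{\BD}$ and $T_{\BD}$ denote the
projections of $v$ and $T$ onto these spaces, a memoryless boundary condition
reads
\[
v_{\BD}+DT_{\BD}=Q\,(v_{\BD}-DT_{\BD})
\]
with a contraction $Q$ on $\BD(G)$, see \cite[Section 4.2]{PT}.
\end{example}

\begin{defn}
Let $B$ be skew-symmetric in $\mathcal H$. An operator $J\in L(H;\mathcal H)$ is
an \emph{intertwiner into $B$} if $J\Ao\subseteq BJ$.
\end{defn}

Since $B$ is closed, the intertwiners into $B$ form a strongly closed linear
space.

\begin{thm}[\v Straus \cite{Straus}]\label{thm:straus}
The functions $R_\Theta$, with $\Theta$ a passive boundary law, are precisely
the functions $z\mapsto J^*(z-B)^{-1}J$ on $\{\Re z>0\}$, where $J$ is an
isometric intertwiner into a skew-selfadjoint operator $B$. The law $\Theta$ is
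determined by $R_\Theta$.
\end{thm}

We call $S_\Theta(t)\coloneqq J^*e^{tB}J$, $t\in\R$, the \emph{propagator} of
$\Theta$. It has the Laplace transform $R_\Theta$ and satisfies
$S_\Theta(-t)=S_\Theta(t)^*$, so it does not depend on the choice of $J$ and
$B$. For a constant law $Q$ and $t\geq0$ it equals $e^{tA_Q}$.

\begin{rem}\label{rem:closure}
Every sequence of propagators has a subsequence which converges weakly, for each
$t$, to a propagator. Indeed, the identity
$S_\Theta(t)\phi=\phi+\int_0^tS_\Theta(s)\Ao\phi\dd s$, $\phi\in\dom\Ao$, gives
equicontinuity. A limit $S$ is weakly continuous and positive definite, and it
satisfies the same identity. Let $S(t)=J^*e^{tB}J$ be its minimal unitary
dilation. Testing with the vectors $e^{rB}Jh$ gives
$e^{tB}J\phi=J\phi+\int_0^te^{sB}J\Ao\phi\dd s$, so $J$ is an intertwiner. Thus
memoryless conditions cannot approximate anything other than passive laws.
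\end{rem}

\begin{defn}
We denote by $\mathcal T$ the set of all selfadjoint $X\in L(H)$ with
\[
\langle\Ao\phi|X\psi\rangle+\langle\phi|X\Ao\psi\rangle=0
\qquad(\phi,\psi\in\dom\Ao).
\]
\end{defn}

This is a strongly closed real linear space. It contains the identity, and it
contains $J^*J$ for every intertwiner $J$.

\begin{lem}\label{lem:dilation}
Every positive, boundedly invertible $X\in\mathcal T$ has the form $V^*V$ with
an intertwiner $V$ into a skew-selfadjoint operator.
\end{lem}

\begin{proof}
The operator $B_0\coloneqq X^{1/2}\Ao X^{-1/2}$ is skew-symmetric. The
skew-selfadjoint operator
$\left(\begin{smallmatrix}0&B_0\\-B_0^*&0\end{smallmatrix}\right)$ maps $(u,u)$
to $(B_0u,B_0u)$ for $u\in\dom B_0$. Take
$Vh\coloneqq2^{-1/2}(X^{1/2}h,X^{1/2}h)$.
\end{proof}

\section{Abstract Elimination of Memory}\label{sec:abstract}

If the isometry $J$ in Theorem \ref{thm:straus} is onto, then $J^*BJ$ is an
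extension of $\Ao$ in $H$, and the law has no memory. Our aim is therefore to
turn a given isometric intertwiner into a unitary one. The states of the
environment will be stored in the following vectors.

\begin{defn}
An orthonormal sequence $(e_m)_{m\geq1}$ in $\ker A$ is called \emph{evanescent}
if there are $f_m\in\dom A$ with $Af_m=e_m$ and $|f_m|\to0$.
\end{defn}

In elasticity, $e_m$ will be a static stress field produced by a very small
displacement. In this section and the next we fix an evanescent sequence. Its
subsequences are evanescent as well.

\begin{defn}
Let $\mathfrak B$ be a class of skew-symmetric operators which is closed under
countable orthogonal sums. Let $\mathcal C\subseteq\mathcal T$ be the set of all
$J^*J$, where $J$ is an intertwiner into a member of $\mathfrak B$. We call
$\mathfrak B$ \emph{suitable} if the following two conditions hold.
\begin{enumerate}[(S1)]
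\item Every $X\in\mathcal T$ with $\|X-1\|\leq\frac12$ belongs to $\mathcal C$.
\item For every $B\in\mathfrak B$ and every vector $k$ in the space of $B$ there
are intertwiners $K_m$ into $B$ with $\|K_m-k\otimes e_m\|\to0$.
\end{enumerate}
\end{defn}

Note that $\mathcal C$ is closed under finite sums and non-negative multiples.

\begin{thm}\label{thm:unitary}
Let $\mathfrak B$ be suitable, let $J$ be an isometric intertwiner into
$B\in\mathfrak B$, and let $\eps>0$. Then there are $B'\in\mathfrak B$ and a
unitary intertwiner $W$ into $B\oplus B'$ such that
\[
|Wh-(Jh,0)|\leq\eps|h|\qquad\text{for all $h$ orthogonal to every $e_m$.}
\]
\end{thm}

\begin{proof}
Fix $0<c\leq\frac1{36}$ with $7\sqrt c\leq\eps$. We regard each summand of an
orthogonal sum as a subspace of that sum.

\emph{Step 1: a reserve.} Applying (S2) to a unit vector, we find
$E_m\in\mathcal C$ with $\|E_m-e_m\otimes e_m\|\to0$. After passing to a
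subsequence, this norm is at most $2^{-m}$. The series
\[
\Sigma_N\coloneqq c\sum_{m\geq N}(E_m+2^{-m})\in\mathcal T
\]
converges strongly. We have $0\leq\Sigma_N\leq3c$, and $\Sigma_N\to0$ strongly
as $N\to\infty$. By (S1), $6c-\Sigma_1=V_0^*V_0$ for an intertwiner $V_0$ into a
member of $\mathfrak B$. The intertwiner
$J_1h\coloneqq(\sqrt{1-6c}\,Jh,V_0h)$ satisfies
\begin{equation}\label{eq:start}
J_1^*J_1=1-\Sigma_1,\qquad\|J_1-J\|\leq6c+\sqrt{6c}.
\end{equation}
Put $N_1\coloneqq1$.

\emph{Step 2: the recursion.} Suppose that $J_j\colon H\to\mathcal H_j$ is an
intertwiner into $B_j\in\mathfrak B$ with $J_j^*J_j=1-\Sigma_{N_j}$. In
particular, $J_j$ has closed range. Let $y_j\in\mathcal H_j$ be a unit vector,
and let $k_j$ be its projection onto $\ker J_j^*$, that is,
\begin{equation}\label{eq:kj}
k_j=y_j-J_j(1-\Sigma_{N_j})^{-1}J_j^*y_j.
\end{equation}
Let $K_m$ be the intertwiners into $B_j$ which (S2) provides for $k_j$. Define
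$Y_m$ by
\[
(J_j+\sqrt cK_m)^*(J_j+\sqrt cK_m)=1-\Sigma_{N_j}+c|k_j|^2E_m+Y_m .
\]
Then $Y_m\in\mathcal T$. Since $J_j^*k_j=0$, we have
\[
Y_m=\sqrt c\,(J_j^*K_m+K_m^*J_j)+c\,(K_m^*K_m-|k_j|^2E_m)\to0
\]
in norm. Choose $m_j\geq N_j$ so large that
$\Delta_j\coloneqq K_{m_j}-k_j\otimes e_{m_j}$ satisfies
$\|\Delta_j\|\leq2^{-j}$ and that $\|Y_{m_j}\|\leq c\,2^{-N_j-1}$. Put
$N_{j+1}\coloneqq m_j+1$ and $\eta_j\coloneqq c\sum_{m=N_j}^{m_j}2^{-m}$, so
that $\|Y_{m_j}\|\leq\eta_j/2$. Consider
\begin{align*}
X_j&\coloneqq1-\Sigma_{N_{j+1}}-(J_j+\sqrt cK_{m_j})^*(J_j+\sqrt cK_{m_j})\\
&\phantom{:}=c\sum_{m=N_j}^{m_j-1}E_m+c\,(1-|k_j|^2)E_{m_j}+(\eta_j-Y_{m_j}).
\end{align*}
The last bracket lies in $\mathcal C$ by (S1). Hence $X_j=V_j^*V_j$ for an
intertwiner $V_j\colon H\to\mathcal H_j'$ into some $B_j'\in\mathfrak B$.
Moreover,
\begin{equation}\label{eq:Xj}
X_j\leq\tfrac32(\Sigma_{N_j}-\Sigma_{N_{j+1}}).
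\end{equation}
We set $\mathcal H_{j+1}\coloneqq\mathcal H_j\oplus\mathcal H_j'$,
$B_{j+1}\coloneqq B_j\oplus B_j'$ and
\begin{equation}\label{eq:recursion}
J_{j+1}\coloneqq J_j+\sqrt c\,k_j\otimes e_{m_j}+\sqrt c\,\Delta_j+V_j.
\end{equation}
This is an intertwiner into $B_{j+1}$ with
$J_{j+1}^*J_{j+1}=1-\Sigma_{N_{j+1}}$, so the recursion continues.

Whenever a space $\mathcal H_l$ has been constructed, we fix a countable dense
subset of its unit sphere. By a diagonal enumeration we choose the $y_j$ so that
every element of each of these subsets occurs infinitely often. Let $\mathcal H$
be the orthogonal sum of $\mathcal H_1$ and all $\mathcal H_j'$. The
corresponding sum of operators has the form $B\oplus B'$ with
$B'\in\mathfrak B$.

\emph{Step 3: convergence.} The $V_j$, $j\geq1$, have mutually orthogonal
ranges, and $\sum_jV_j^*V_j\leq5c$ by \eqref{eq:Xj}. So $\sum_jV_j$ converges
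strongly to an operator of norm at most $\sqrt{5c}$. The series $\sum_j\Delta_j$
converges in norm. If $h$ is one of the $e_m$, or is orthogonal to all of them,
then $\langle e_{m_j}|h\rangle\neq0$ for at most one $j$. By
\eqref{eq:recursion}, the contractions $J_j$ thus converge on a total set, and
hence strongly. Their limit $W$ is an intertwiner into $B\oplus B'$. It is
isometric, because $\Sigma_{N_j}\to0$ strongly. For $h$ orthogonal to all $e_m$,
\eqref{eq:start} and \eqref{eq:recursion} give
\[
|Wh-Jh|\leq(6c+\sqrt{6c}+\sqrt c+\sqrt{5c})|h|\leq7\sqrt c\,|h|.
\]

\emph{Step 4: $W$ is onto.} Let $y$ belong to the chosen subset of
$\mathcal H_l$. For $i\geq l$ we have $V_i^*y=0$. Therefore
\[
J_j^*y=J_l^*y+\sqrt c\sum_{i=l}^{j-1}\langle k_i|y\rangle e_{m_i}
+\sqrt c\sum_{i=l}^{j-1}\Delta_i^*y\qquad(j>l).
\]
The left hand side is bounded and the $e_{m_i}$ are orthonormal. Hence
$\sum_i|\langle k_i|y\rangle|^2<\infty$, and $J_j^*y$ converges in norm,
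necessarily to $W^*y$. Along the infinitely many $j$ with $y_j=y$ we obtain
$|k_j|^2=\langle k_j|y\rangle\to0$. Passing to the limit in \eqref{eq:kj} gives
$y=WW^*y$. These vectors $y$ are total in $\mathcal H$, so $W$ is unitary.
\end{proof}

\begin{lem}\label{lem:selfadjoint}
Assume that $A-\ii\lambda$ has closed range for every
$\lambda\in\R\setminus\{0\}$. Then the class of all skew-selfadjoint operators
is suitable.
\end{lem}

\begin{proof}
Condition (S1) follows from Lemma \ref{lem:dilation}. For (S2), let $P_\lambda$
be the orthogonal projection onto
$\ker(A-\ii\lambda)=\ran(\Ao-\ii\lambda)^\perp$. The function
\[
\lambda\mapsto|P_\lambda h|=\inf_{\phi\in\dom\Ao}|h-(\Ao-\ii\lambda)\phi|
\]
is upper semicontinuous. By polarization, $\lambda\mapsto P_\lambda$ is weakly
Borel measurable. We have
\[
(A-\ii\lambda)(e_m+\ii\lambda f_m)=\lambda^2f_m\to0 .
\]
As the range is closed, this implies $|P_\lambda e_m-e_m|\to0$ for
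$\lambda\neq0$. Also $P_0e_m=e_m$.

Now let $B=\int\ii\lambda\dd\mathsf E(\lambda)$ be skew-selfadjoint, let $k$ be
given, and define
\[
K_mh\coloneqq\int_\R\langle P_\lambda e_m|h\rangle\dd\mathsf E(\lambda)k .
\]
For $\phi\in\dom\Ao$ we have $\langle P_\lambda e_m|\Ao\phi\rangle
=\ii\lambda\langle P_\lambda e_m|\phi\rangle$. So $K_m\phi\in\d\!\!\phantom{.}\dom B$ and
$BK_m\phi=K_m\Ao\phi$. By dominated convergence,
\[
\|K_m-k\otimes e_m\|^2\leq\int_\R|P_\lambda e_m-e_m|^2
\dd\langle k|\mathsf E(\lambda)k\rangle\to0.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:abstract}
Assume that $A-\ii\lambda$ has closed range for every
$\lambda\in\R\setminus\{0\}$. Let $\Pi$ be an orthogonal projection in $H$ with
$\Pi e_m\to0$ for some evanescent sequence $(e_m)$. Then for every passive
boundary law $\Theta$ and every $\eps>0$ there is a unitary
$Q\colon N_-\to N_+$ with
\[
\sup_{t\in\R}\big\|\Pi\big(e^{tA_Q}-S_\Theta(t)\big)\Pi\big\|\leq\eps .
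\]
\end{thm}

\begin{proof}
Pass to a subsequence with $\sum_m|\Pi e_m|^2\leq(\eps/6)^2$. The projection $P$
onto its closed span then satisfies $\|P\Pi\|\leq\eps/6$. Take $J$ and $B$ from
Theorem \ref{thm:straus}. Lemma \ref{lem:selfadjoint} and Theorem
\ref{thm:unitary} give a skew-selfadjoint $B'$ and a unitary intertwiner $W$
into $\widetilde B\coloneqq B\oplus B'$ with $\|(W-J)(1-P)\|\leq\eps/6$. Hence
$\|(W-J)\Pi\|\leq\eps/2$.

The operator $W^*\widetilde BW$ is a skew-selfadjoint extension of $\Ao$ in $H$.
It therefore equals $A_Q$ for a unitary $Q$. The assertion follows from
\[
e^{tA_Q}-S_\Theta(t)=(W-J)^*e^{t\widetilde B}W+J^*e^{t\widetilde B}(W-J).
\qedhere
\]
\end{proof}

\section{Absorbing Boundary Conditions}\label{sec:absorbing}

Theorem \ref{thm:abstract} bounds the error in the resolvent by $\eps/\Re z$. To
reach the imaginary axis we need the error to be integrable in time. We achieve
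this by applying Theorem \ref{thm:unitary} to a second class of operators.

\begin{defn}
A continuous $H$-valued function $x$ on an interval \emph{solves} $\dot x=Ax+q$
if
\[
\tfrac{\mathrm d}{\mathrm dt}\langle\phi|x\rangle
=-\langle\Ao\phi|x\rangle+\langle\phi|q\rangle\qquad(\phi\in\dom\Ao)
\]
in the sense of distributions. No boundary condition is imposed. If $q=0$, we
call $x$ a \emph{trajectory}. We call $\Ao$ \emph{stabilizable} if it has a
skew-selfadjoint extension in $H$, and if there are $\tau>0$ and a strongly
continuous $\Psi\colon[0,\tau]\to L(H)$ such that every $\Psi(\cdot)h$ is a
trajectory, $\Psi(0)=1$ and $\|\Psi(\tau)\|<1$.
\end{defn}

If $V$ is an intertwiner into a skew-selfadjoint $B$, then
$t\mapsto V^*e^{tB}u$ is a trajectory for every $u$. In this section we assume
that $\Ao$ is stabilizable. The first lemma is a form of Russell's principle
that stabilizability implies controllability \cite{Russell}.

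\begin{lem}\label{lem:russell}
There are functions $\Phi_\pm\colon\R\to L(H)$, strongly continuous on
$\pm[0,\tau]$ and zero elsewhere, such that $\Phi_\pm*q$ solves $\dot x=Ax+q$
for every piecewise continuous $q$ with compact support.
\end{lem}

\begin{proof}
Let $U$ be the group generated by a skew-selfadjoint extension, and put
$F\coloneqq U(-\tau)\Psi(\tau)$, so that $\|F\|<1$. On the respective intervals
define
\[
\Phi_+(t)\coloneqq(\Psi(t)-U(t)F)(1-F)^{-1},\qquad
\Phi_-(t)\coloneqq\Phi_+(t+\tau)U(-\tau)-U(t).
\]
Their orbits are trajectories there, $\Phi_\pm(\pm\tau)=0$ and
$\Phi_\pm(0)=\pm1$. After extension by zero, each has a single jump, of size $1$
at $t=0$. Thus both are fundamental solutions.
\end{proof}

\begin{defn}
A \emph{delay line of length $\ell$} is the operator $-\partial_s$ in
$L_2(0,\ell;\mathcal K)$ with domain $H_0^1(0,\ell;\mathcal K)$, where
$\mathcal K$ is a Hilbert space. We extend functions on $(0,\ell)$ by zero and
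write $\sigma_tk\coloneqq k(\cdot-t)$.
\end{defn}

Let $\beta\coloneqq\sup_t\|\Phi_+(t)\|\geq1$. For $\ell>\tau$ we put
\[
\chi(s)\coloneqq\sqrt{\frac2{\ell-\tau}}\,\sin\Big(\frac{\pi s}{\ell-\tau}\Big)
1_{[0,\ell-\tau]}(s),\qquad
\omega(s)\coloneqq\beta\int_0^\tau|\chi'(s-r)|\dd r,\qquad
\delta\coloneqq\frac{\pi\beta\tau}{\ell-\tau}.
\]
Then $|\chi|_{L_2}=1$ and $|\omega|_{L_2}\leq\delta$. Let $\ell_0$ be the length
for which $\delta=\frac1{30}$. Note that $\ell_0>2\tau$.

\begin{lem}\label{lem:truncation}
Let $V$ be an intertwiner into a skew-selfadjoint operator $B$, and let
$\ell\geq\ell_0$. Define
\[
Y(s)\coloneqq\chi(s)V-\int_0^\tau\chi'(s-r)e^{rB}V\Phi_+(r)^*\dd r,\qquad
(V_\ell h)(s)\coloneqq e^{-sB}Y(s)h.
\]
Then $V_\ell$ is an intertwiner into a delay line of length $\ell$, and
$\|V_\ell^*V_\ell-V^*V\|\leq3\delta\|V\|^2$.
\end{lem}

\begin{proof}
The function $Y$ vanishes outside $[0,\ell]$, and
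$\|Y(s)-\chi(s)V\|\leq\omega(s)\|V\|$. This gives the estimate, even with
$2\delta+\delta^2$ in place of $3\delta$. For a vector $u$ put
$x(s)\coloneqq V^*e^{sB}u$. Then
\[
Y(s)^*e^{sB}u=\big(\chi x-\Phi_+*(\chi'x)\big)(s),
\]
which is a trajectory on $\R$ by Lemma \ref{lem:russell}. Testing with
$\phi\in\dom\Ao$, we find $-\partial_sV_\ell\phi=V_\ell\Ao\phi$ on $\R$. So
$V_\ell\phi$ is an $H^1$-function supported in $[0,\ell]$, and $V_\ell$ is an
intertwiner.
\end{proof}

\begin{lem}\label{lem:delay}
For $\ell\geq\ell_0$ the class of delay lines of length $\ell$ is suitable.
\end{lem}

\begin{proof}
(S1) Let $X_0\in\mathcal T$ with $\|X_0-1\|\leq\frac12$. We apply Lemmas
\ref{lem:dilation} and \ref{lem:truncation} to $X_0-\frac14$. This gives an
intertwiner $J_0$ into a delay line with
\[
\|X_0-\tfrac14-J_0^*J_0\|\leq\tfrac3{30}\cdot\tfrac54=\tfrac18.
\]
Thus $X_1\coloneqq4(X_0-J_0^*J_0)\in\mathcal T$ again satisfies
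$\|X_1-1\|\leq\frac12$. Iteration yields $X_0=\sum_{j\geq0}4^{-j}J_j^*J_j$, and
$h\mapsto(2^{-j}J_jh)_j$ is the required intertwiner.

(S2) The vectors $k$ for which (S2) holds form a closed linear subspace. As
$\ell>2\tau$, it suffices to consider smooth $k$ with compact support in
$(0,\ell-\tau)$ or in $(\tau,\ell)$. We use the upper sign in the first case and
the lower sign in the second. Let $\theta$ be a real mollifier with small
support. By Lemma \ref{lem:russell},
\[
x_m\coloneqq\theta e_m+\theta'f_m-\Phi_\pm*(\theta''f_m)
\]
is a trajectory on $\R$. It is supported in $\spt\theta\pm[0,\tau]$, and
$x_m-\theta e_m\to0$ uniformly. For $t$ in this set, $\sigma_tk$ has compact
support in $(0,\ell)$. Define
$K_mh\coloneqq\int\langle x_m(t)|h\rangle\sigma_tk\dd t$. For $\phi\in\dom\Ao$,
integration by parts gives
\[
K_m\Ao\phi=-\int\tfrac{\mathrm d}{\mathrm dt}\langle x_m(t)|\phi\rangle\,
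\sigma_tk\dd t=-\partial_sK_m\phi .
\]
Hence $K_m$ is an intertwiner, and $\|K_m-(\theta*k)\otimes e_m\|\to0$. Since
$\theta*k$ can be taken arbitrarily close to $k$, the assertion follows.
\end{proof}

\begin{thm}\label{thm:absorbing}
Let $\Ao$ be stabilizable, and let $\Pi$ be an orthogonal projection which
vanishes on an evanescent sequence. Let $\Theta$ be a passive boundary law such
that $(1+t^2)\|\Pi S_\Theta(t)\|$ is bounded on $\R$. Then for every $\eps>0$
there are a memoryless boundary condition $Q$ and $\ell>0$ such that
$e^{\ell A_Q}=0$ and the error
$d(t)\coloneqq\|\Pi(e^{tA_Q}-S_\Theta(t))\Pi\|$ satisfies
\begin{equation}\label{eq:L1}
\sup_{t\geq0}d(t)+\int_0^\infty d(t)\dd t\leq\eps .
\end{equation}
\end{thm}

\begin{proof}
Write $S_\Theta(t)=V^*e^{tB}V$ with an isometric intertwiner $V$, and let
$V_\ell$ be as in Lemma \ref{lem:truncation}. Then
\[
V_\ell^*\sigma_tV_\ell=\int Y(s)^*e^{tB}Y(s-t)\dd s.
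\]
We insert the definition of $Y$ and obtain four terms. The first is
$\kappa(t)S_\Theta(t)$, where
$\kappa(t)\coloneqq\langle\chi|\sigma_t\chi\rangle$ satisfies
$0\leq1-\kappa(t)\leq\min\{1,t^2|\chi'|_{L_2}^2\}$. After compression by $\Pi$,
the two mixed terms contain the factors $\Pi S_\Theta(t+r)$ and
$S_\Theta(t-r)\Pi$, respectively, with $0\leq r\leq\tau$. The last term has norm
at most $\delta^2$ and vanishes for $t>\ell$. With $c_1$ independent of $\ell$
we thus have
\[
\|\Pi(V_\ell^*\sigma_tV_\ell-S_\Theta(t))\Pi\|
\leq c_1\frac{1-\kappa(t)+\delta}{1+t^2}+\delta^21_{[0,\ell]}(t)\qquad(t\geq0).
\]
As $\ell\to\infty$, the right hand side tends to zero in $L_1\cap L_\infty$.

Next we make $V_\ell$ isometric. By Lemma \ref{lem:truncation}, the operator
$1-(1-6\delta)V_\ell^*V_\ell$ differs from $6\delta$ by at most $3\delta$ in
norm. By Lemma \ref{lem:delay} it equals $V'^*V'$ for an intertwiner $V'$ into a
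delay line of the \emph{fixed} length $\ell_0$. Extending by zero, we obtain an
isometric intertwiner $Jh\coloneqq(\sqrt{1-6\delta}\,V_\ell h,V'h)$ into a delay
line of length $\ell$. For $t\geq0$ we have
$\|V'^*\sigma_tV'\|\leq9\delta\,1_{[0,\ell_0]}(t)$. So we can fix $\ell$ so
large that \eqref{eq:L1} holds with $J^*\sigma_tJ$ in place of $e^{tA_Q}$ and
$\eps/2$ in place of $\eps$.

By Theorem \ref{thm:unitary} there is a unitary intertwiner $W$ into a delay
line $\widetilde B$ of length $\ell$ with $\|(W-J)\Pi\|\leq\eps/(4+4\ell)$. The
generator of the contraction semigroup $(1_{(0,\ell)}\sigma_t)_{t\geq0}$ lies
between $\widetilde B$ and $-\widetilde B^*$. Moreover,
$\Ao\subseteq W^*\widetilde BW$ and hence $-W^*\widetilde B^*W\subseteq A$.
Consequently $W^*1_{(0,\ell)}\sigma_tW=e^{tA_Q}$ for a contraction $Q$. Both
$e^{tA_Q}$ and $J^*\sigma_tJ$ vanish for $t\geq\ell$. For $t<\ell$ their
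compressions by $\Pi$ differ by at most $\eps/(2+2\ell)$. This proves
\eqref{eq:L1}.
\end{proof}

\section{Boundary Laws in Elasticity and Visco-elasticity}
\label{sec:elasticity}

Let $\Omega\subseteq\R^n$, $n\geq2$, be non-empty, bounded and open. Let
$\varrho$ be a real function on $\Omega$, and let $M$ be a field of selfadjoint
operators on the symmetric $n\times n$ matrices. Both are assumed to be
measurable, bounded and uniformly positive. We use the energy space $H$ of pairs
$(v,T)$ of square integrable vector fields and symmetric matrix fields, with
\[
|(v,T)|^2=\int_\Omega\varrho|v|^2+\langle T|M^{-1}T\rangle .
\]
Let $G\coloneqq M\Grad$ and $D\coloneqq\varrho^{-1}\Dive$ with their maximal
domains, where $\Grad$ is the symmetric gradient and $\Dive$ the row-wise
divergence. Let $\mathring G$ and $\mathring D$ be the closures of their
restrictions to test functions. Then
\[
\Ao\coloneqq\begin{pmatrix}0&\mathring D\\\mathring G&0\end{pmatrix}
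\quad\text{is skew-symmetric, and}\quad
A=\begin{pmatrix}0&D\\G&0\end{pmatrix}.
\]
Korn's first inequality holds on every open set. It shows that
$\dom\mathring G=H_0^1(\Omega)^n$. Thus $\mathring G$ is bounded below, and its
domain is compactly embedded in $L_2(\Omega)^n$. For compact
$\Omega_0\subseteq\Omega$ we put
\[
\Pi_{\Omega_0}(v,T)\coloneqq(v,1_{\Omega_0}T),\qquad
\Pi_\emptyset(v,T)=(v,0).
\]
The acoustic system is obtained with $\grad$ and $\dive$ in place of $\Grad$ and
$\Dive$. All results of this section hold for it with the same proofs.

\begin{example}[The transparent law]\label{ex:transparent}
Extend $\varrho$ and $M$ to $\R^n$, keeping the above assumptions. On $\R^n$ the
operators $\Ao$ and $A$ coincide and give a skew-selfadjoint operator $B$.
Extension by zero is an isometric intertwiner $V$ into $B$. The corresponding
law $\Theta$ is called \emph{transparent}. The function
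$S_\Theta(t)h=V^*e^{tB}Vh$ is the restriction to $\Omega$ of the solution in the
whole space.
\end{example}

\begin{lem}\label{lem:elastic}
The range of $A-\ii\lambda$ is closed for $\lambda\in\R\setminus\{0\}$. There is
an evanescent sequence of the form $e_m=(0,Gw_m)$, $f_m=(w_m,0)$, and
$\Pi_{\Omega_0}e_m\to0$ for every compact $\Omega_0\subseteq\Omega$.
\end{lem}

\begin{proof}
The operator
$A_1\coloneqq\left(\begin{smallmatrix}0&D\\\mathring G&0\end{smallmatrix}\right)
\subseteq A$ is skew-selfadjoint. By the compact embedding, its non-zero
spectrum consists of isolated eigenvalues of finite multiplicity. So
$\ran(A-\ii\lambda)$ contains a closed subspace of finite codimension, and is
therefore closed.

Let $\zeta\coloneqq(1,\ii,0,\dots,0)$ and
$u_m(y)\coloneqq c_m\zeta e^{m\zeta\cdot y}$, where $c_m$ is chosen such that
$|\Grad u_m|_{L_2}=1$. (In the acoustic case we omit the factor $\zeta$.) Then
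$|u_m|_{L_2}=O(1/m)$, and $\Dive\Grad u_m=0$ because $\zeta\cdot\zeta=0$. Let
$\mathring Gu_m^0$ be the orthogonal projection of $Gu_m$ onto
$\ran\mathring G$ in the energy inner product, and put
$w_m\coloneqq u_m-u_m^0$. Then $DGw_m=0$.

As $G$ is closed, $Gu_m\to0$ weakly. Hence $u_m^0\to0$ weakly in $H_0^1$ and
strongly in $L_2$, and so $w_m\to0$. On the other hand, $\Grad u_m$ is
$L_2$-orthogonal to $\Grad u_m^0$, which gives $|\Grad w_m|_{L_2}\geq1$. We may
therefore normalize $|Gw_m|=1$. Since $Gw_m\to0$ weakly, Gram--Schmidt
orthonormalization of a sufficiently sparse subsequence preserves $DGw_m=0$ and
$w_m\to0$. This yields the evanescent sequence.

Finally, let $\varphi\in C_c^\infty(\Omega)$ be real. Testing $DGw_m=0$ with
$\varphi^2w_m\in\dom\mathring G$ gives $|\varphi Gw_m|\leq c_\varphi|w_m|\to0$.
\end{proof}

\begin{thm}\label{thm:main}
For every passive boundary law $\Theta$, every compact
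$\Omega_0\subseteq\Omega$ and every $\eps>0$ there is a memoryless boundary
condition $Q$ such that $A_Q$ is skew-selfadjoint and
\[
\sup_{t\in\R}\big\|\Pi_{\Omega_0}\big(e^{tA_Q}-S_\Theta(t)\big)
\Pi_{\Omega_0}\big\|\leq\eps .
\]
\end{thm}

\begin{proof}
Combine Lemma \ref{lem:elastic} and Theorem \ref{thm:abstract}.
\end{proof}

Together with Remark \ref{rem:closure}, this identifies the closure of the
memoryless boundary conditions, with respect to the above distance, as the set
of all passive boundary laws.

\begin{rem}\label{rem:sharp}
\mbox{}
\begin{enumerate}[(a)]
\item One cannot have $\eps=0$ unless $\Theta$ is constant, even for
$\Omega_0=\emptyset$. Indeed, $R_Q(z)-R_\Theta(z)$ takes values in $\ker(z-A)$,
where $\Pi_\emptyset$ is injective. It vanishes on $\ran(z-\Ao)$, and
$\ran(z-\Ao)+\ran\Pi_\emptyset$ is dense, since $\ker(\bar z+A)$ contains no
pair $(0,T)\neq0$. So if its compression by $\Pi_\emptyset$ vanishes, then
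$R_Q(z)=R_\Theta(z)$.

\item The projection cannot be omitted. For constant coefficients and the
transparent law, $\|S_\Theta(t)\Pi_\emptyset\|\to0$ (see the proof of Theorem
\ref{thm:helmholtz}), whereas $e^{tA_Q}$ is unitary.

\item The theorem fails on an interval with constant coefficients. There, each
skew-selfadjoint $A_Q$ has compact resolvent and hence almost periodic orbits,
whereas the transparent propagator vanishes for large $t$.
\end{enumerate}
\end{rem}

We now allow memory in the material. As in \cite{Picard,PTW}, let
$H_{\nu,0}(\R;H)$ be the $L_2$-space for the measure $e^{-2\nu t}\dd t$,
$\nu>0$. Let $\mathcal M$ be a bounded analytic $L(H)$-valued function on the
disc $B_{\mathbb C}(r,r)$, $r>1/(2\nu)$, with
\begin{equation}\label{eq:material}
\Re z\mathcal M(z^{-1})\geq c\quad(\Re z=\nu),\qquad
\mathcal M-1=1_{\Omega_0}(\mathcal M-1)1_{\Omega_0}.
\end{equation}
The second condition says that the material is changed only on $\Omega_0$. For
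large $\nu$ this covers visco-elastic inclusions, in which the stress is
obtained from the strain by applying $M-1_{\Omega_0}\,g*$ with a kernel $g$ as
in \cite[Section 5]{PTW}. The evolutionary equation
\[
\big(\partial_0\mathcal M(\partial_0^{-1})-A\big)x=f,\qquad
\gamma_+x=\Theta(\partial_0)\gamma_-x,
\]
has a solution operator $\mathcal S_{\mathcal M,\Theta}$ on $H_{\nu,0}(\R;H)$.
It is the Fourier--Laplace multiplier
$(z\mathcal M(z^{-1})-A_{\Theta(z)})^{-1}$, whose norm is at most $1/c$.

\begin{thm}\label{thm:material}
Let $\Theta$ be a passive boundary law, let $\Omega_0\subseteq\Omega$ be
compact, and let $\nu,c,\eps>0$. Then there is one unitary $Q$ such that
\[
\big\|\Pi_{\Omega_0}(\mathcal S_{\mathcal M,Q}-\mathcal S_{\mathcal M,\Theta})
\Pi_{\Omega_0}\big\|_{L(H_{\nu,0}(\R;H))}\leq\eps
\]
for all material laws $\mathcal M$ satisfying \eqref{eq:material}.
\end{thm}

\begin{proof}
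Choose $\varphi\in C_c^\infty(\Omega;[0,1])$ equal to $1$ near $\Omega_0$. Put
$\psi\coloneqq1-\varphi$ and $\Pi\coloneqq\Pi_{\spt\varphi}$. The commutator
$\Gamma\coloneqq A\varphi-\varphi A$ is a bounded multiplication operator with
$\Gamma=\Pi\Gamma\Pi$. Multiplication by $\varphi$ maps $\dom A$ into $\dom\Ao$,
so multiplication by $\psi$ does not change boundary values. Take $Q$ from
Theorem \ref{thm:main}, for the set $\spt\varphi$ and an error $\eps'>0$.

Fix $z$ with $\Re z=\nu$ and write $\Lambda\coloneqq z\mathcal M(z^{-1})$, so
that $\Lambda\psi=\psi\Lambda=z\psi$. For $f\in\ran\Pi$ let
\[
x\coloneqq(\Lambda-A_{\Theta(z)})^{-1}f,\qquad
q\coloneqq(z-A)\psi x=\psi f+\Gamma x,\qquad
w\coloneqq(R_Q(z)-R_\Theta(z))q.
\]
Then $\psi x=R_\Theta(z)q$ and $(z-A)w=0$. The vector $x+\psi w$ has the same
boundary values as $\psi x+w=R_Q(z)q$, and $(\Lambda-A)(x+\psi w)=f+\Gamma w$.
Hence
\[
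(\Lambda-A_Q)^{-1}f-x=\psi w-(\Lambda-A_Q)^{-1}\Gamma w .
\]
We have $q=\Pi q$ and $|q|\leq(1+\|\Gamma\|/c)|f|$. The Laplace transform of the
estimate in Theorem \ref{thm:main} gives $|\Pi w|\leq\eps'|q|/\nu$. Therefore
\[
\big|\Pi\big((\Lambda-A_Q)^{-1}f-x\big)\big|
\leq\frac{\eps'}\nu\Big(1+\frac{\|\Gamma\|}c\Big)^2|f|.
\]
This bound is independent of $z$ and $\mathcal M$. It remains to choose $\eps'$
small and to apply Plancherel's theorem.
\end{proof}

Theorem \ref{thm:material} does not cover memory which extends up to the
boundary. In the rest of the section $\varrho$ and $M$ are constant on $\R^n$,
and $\Theta$ is the transparent law. The space
\[
H_{\mathrm r}\coloneqq(\ker\Ao)^\perp=L_2(\Omega)^n\oplus\overline{\ran G}
\]
reduces $\Ao$, $A$ and every $A_Q$, and all these operators vanish on its
complement. It contains $N_\pm$ as well as the vectors $e_m$ and $f_m$. The next
result uses only the Poincar\'e-type hypothesis of \cite{PTW}, namely that
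$\Grad$ has closed range. Neither Korn's second inequality nor a normal vector
field is needed.

\begin{thm}\label{thm:helmholtz}
Let the coefficients be constant, let $\Theta$ be the transparent law, and
assume that $\Grad$ has closed range. Then for every $\eps>0$ there is a
memoryless boundary condition $Q$ with the following properties.
\begin{enumerate}[(a)]
\item Estimate \eqref{eq:L1} holds with $\Pi=\Pi_\emptyset$, and $e^{\ell A_Q}$
vanishes on $H_{\mathrm r}$ for some $\ell>0$.
\item For all $k\in\R\setminus\{0\}$ and $f\in L_2(\Omega)^n$, the problem
$(\ii k-A_Q)(v,T)=(f,0)$ has a unique solution, and
$|v-v_{\mathrm{out}}|\leq\eps|f|$. Here
$(v_{\mathrm{out}},0)\coloneqq\lim_{\nu\downarrow0}\Pi_\emptyset
R_\Theta(\nu+\ii k)(f,0)$ is the velocity on $\Omega$ of the outgoing solution
in $\R^n$.
\end{enumerate}
Conversely, if $\|e^{tA_Q}|_{H_{\mathrm r}}\|<1$ for some $Q$ and some $t>0$,
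then $\Grad$ has closed range.
\end{thm}

\begin{proof}
We apply Theorem \ref{thm:absorbing} in $H_{\mathrm r}$, with $V$ and $B$ from
Example \ref{ex:transparent}.

\emph{Local decay.} The operator $B$ has a symbol $\ii b(\xi)$ which is linear
in $\xi$. For $\xi\neq0$ the matrix $b(\xi)$ is selfadjoint in the energy inner
product and has constant rank, and its kernel consists of pure stresses. In
particular, for $|\xi|=1$ its non-zero eigenvalues $\mu$ are bounded away from
zero. Let $p_\mu(\xi)$ be the corresponding eigenprojections, and let
$\mathcal P$ be the orthogonal projection onto $(\ker B)^\perp$. For test
functions $x,y$ on $\Omega$,
\[
\langle y|e^{tB}\mathcal Px\rangle=\int_{|\xi|=1}\sum_{\mu\neq0}\int_0^\infty
e^{\ii tr\mu}a_{\xi,\mu}(r)\dd r\dd\xi,\qquad
a_{\xi,\mu}(r)\coloneqq r^{n-1}\langle\hat y(r\xi)|p_\mu(\xi)\hat x(r\xi)\rangle.
\]
As $a_{\xi,\mu}(0)=0$, two integrations by parts bound the inner integral by
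\[
(t\mu)^{-2}\Big(|a_{\xi,\mu}'(0)|+\int_0^\infty|a_{\xi,\mu}''(r)|\dd r\Big).
\]
Since $\Omega$ is bounded, the derivatives of $\hat x$ up to order two are
bounded in $L_2\cap L_\infty$ by a constant times $|x|$, and likewise for $y$.
We use the $L_\infty$-bounds for $r\leq1$ and the $L_2$-bounds for $r\geq1$. By
density, it follows that
\begin{equation}\label{eq:decay}
\|S_\Theta(t)-S_\infty\|\leq c_2t^{-2},\qquad
S_\infty\coloneqq V^*(1-\mathcal P)V.
\end{equation}
Here $\ran S_\infty\subseteq\ker A$ and $\Pi_\emptyset S_\infty=0$. Thus
$(1+t^2)\|\Pi_\emptyset S_\Theta(t)\|$ is bounded on $\R$.

\emph{Stabilizability.} The operator $D$ is onto, because $\mathring G$ is
bounded below. As $\ran G$ is closed, $A$ is onto in $H_{\mathrm r}$ and has a
bounded right inverse $A^\dagger$. Let $U$ be the group generated by the
operator $A_1$ from the proof of Lemma \ref{lem:elastic}, and put
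\[
\Psi(t)\coloneqq S_\Theta(t)-\frac1\tau(t+A^\dagger)S_\infty
+\frac1\tau U(t)A^\dagger S_\infty .
\]
For $h\in\ker A$ the function $t\mapsto th+A^\dagger h$ is a trajectory. So the
orbits of $\Psi$ are trajectories, and $\Psi(0)=1$. By \eqref{eq:decay},
$\|\Psi(\tau)\|\leq c_2\tau^{-2}+2\|A^\dagger\|\tau^{-1}$, which is less than
$1$ for large $\tau$.

Theorem \ref{thm:absorbing} now gives (a). In $H_{\mathrm r}$ the resolvent of
$A_Q$ is $\int_0^\ell e^{-zt}e^{tA_Q}\dd t$ for every $z\in\mathbb C$, and on
$\ker\Ao$ it is $1/z$. Hence (b) follows from \eqref{eq:L1} by taking Laplace
transforms.

For the converse, the semigroup is exponentially stable on $H_{\mathrm r}$, so
its generator is onto. Thus $\ran A=H_{\mathrm r}$, and $\ran G$ is closed.
\end{proof}

The feedback in \cite[Section 5]{PTW} is collocated: it is built from an
observation $C$ of the boundary velocity and its dual. In general, let $C$ be a
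bounded operator from $\dom G$ into an arbitrary Hilbert space, vanishing on
$\dom\mathring G$. Let $A^C$ be the restriction of $A$ given by
\[
\langle DT|w\rangle+\langle T|Gw\rangle=-\langle Cv|Cw\rangle
\qquad(w\in\dom G).
\]
By the Lax--Milgram lemma, $A^C$ is one of the operators $A_Q$. We close by
showing that no choice of $C$, local or not, comes close to transparency.

\begin{thm}\label{thm:collocated}
Let the coefficients be constant and let $\Theta$ be the transparent law. Then
\[
\inf_C\ \sup_{t\geq0}\big\|\Pi_\emptyset\big(e^{tA^C}-S_\Theta(t)\big)
\Pi_\emptyset\big\|>0 .
\]
\end{thm}

\begin{proof}
Fix $f\in L_2(\Omega)^n$. For $s>0$ let $su_s$ be the velocity component of
$(s-A^C)^{-1}(f,0)$. Then $u_s$ is the maximizer in
\[
q(s)\coloneqq\langle f|u_s\rangle=\max_{w\in\dom G}
\big(2\Re\langle f|w\rangle-s^2|w|^2-|Gw|^2-s|Cw|^2\big).
\]
Inserting $u_s$ into the problems with parameters $s/2$ and $r>s$, we obtain
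\[
q(s/2)\geq q(s)+\tfrac s2|Cu_s|^2,\qquad q(r)\geq q(s)-r^2|u_s|^2-r|Cu_s|^2.
\]
Eliminating $|Cu_s|^2$ gives
\begin{equation}\label{eq:concave}
q(s)-q(r)\leq r^2|1_\Omega u_s|^2+\frac{2r}s\big(q(s/2)-q(s)\big).
\end{equation}

Suppose that the infimum is zero. Then \eqref{eq:concave} passes to the limit
and holds for the transparent law. In that case $u_s=(s^2+\mathcal L)^{-1}f$,
where $\mathcal L\coloneqq-DG$ on $\R^n$. We choose
$f\coloneqq\partial_1^2\varphi$ with $\varphi\in C_c^\infty(\Omega)^n$ and
$\int\varphi\neq0$. The symbol $\mathcal L(\xi)$ is homogeneous of degree two
and invertible for $\xi\neq0$. Hence
\[
\hat u_0(\xi)\coloneqq-\xi_1^2\mathcal L(\xi)^{-1}\hat\varphi(\xi)
\]
defines $u_0\in L_2(\R^n)^n$ with $\mathcal Lu_0=f$. As $n\geq2$, the function
$\hat u_0$ is discontinuous at $0$. So $u_0$ does not have compact support, and
$|1_\Omega u_0|<|u_0|$.

Put $q(0)\coloneqq\langle f|u_0\rangle$. By the spectral theorem, $u_s\to u_0$
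and $q(0)-q(s)=s^2(|u_0|^2+o(1))$ as $s\to0$. Letting $s\to0$ in
\eqref{eq:concave}, we find $q(0)-q(r)\leq r^2|1_\Omega u_0|^2$. We divide by
$r^2$ and let $r\to0$. This gives $|u_0|\leq|1_\Omega u_0|$, a contradiction.
\end{proof}

\end{document}
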